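# A Short Proof of Asymptotic Normality for Spline Based Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression function of many predictors often depends on only $d$ linear combinations of them, which determine the central mean subspace. Razawy (2022) estimates this subspace by least squares with a cubic B-spline link, and states that the estimator is $\sqrt n$-consistent and asymptotically normal for $d<8$. We give an elementary proof for this whole range, by expanding the criterion around one explicit spline and completing a square. The proof needs no chaining, no preliminary rate for the estimator and no general theorem on M-estimators. The statement has to be corrected, because its printed form is false. Under the usual design condition for regression splines we obtain the correct covariance and a necessary and sufficient condition for the normal limit. Counterexamples show why the corrections are needed.

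# Chapter 1. Introduction

A smooth function of $p$ predictors is hard to estimate when $p$ is large. The task becomes manageable if

$$Y=g_0(\beta_0^TX)+\epsilon,\qquad E(\epsilon|X)=0,$$

where $\beta_0$ has only a few columns. We take their number $d$ as known, and parametrize the candidates by $\beta=(I_d,C^T)^T$ and $\theta=\mathrm{vec}(C)$. The difficulty is that $\theta$ sits inside the unknown link $g_0$.

Write $U_\theta=\beta^TX$ and $U=U_{\theta_0}$, and let $W$ contain the last $p-d$ predictors. The gradient of $\theta\mapsto g(U_\theta)$ at $\theta_0$ is $Dg=\nabla g(U)\otimes W$. We define

$$h(U)=E(Dg_0|U),\qquad S=Dg_0-h(U),\qquad V=E(SS^T),\qquad \Omega=E(\epsilon^2SS^T).$$

## 1.1 Motivation

Razawy (2022) minimizes the sum of squares jointly over $\theta$ and a sieve of splines. The main result of that thesis, Theorem 6.8, asserts asymptotic normality of the minimizer $\widehat\theta$. It is approached through tangent spaces, three entropy integrals, a rate theorem and the general result of Ma and Kosorok (2005). We give a direct argument for

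$$\sqrt n(\widehat\theta-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nV^{-1}\epsilon_iS_i+o_P(1)\xrightarrow{d}N(0,V^{-1}\Omega V^{-1}).\tag{1.1}$$

We keep the estimator, the number of knots, the range $d<8$, the four derivatives of $g_0$ and the four moments of $Y$. The errors may be heteroscedastic. Our statement differs from the printed one in three ways.

1. **The covariance.** The matrix $I^*$ of the thesis has $Dg_0$ in place of $S$. This agrees with (1.1) when $h=0$, but is wrong in general. The cause is Lemma 6.1 there, which perturbs $g$ along scores that have conditional mean zero. Perturbations of $g$ are functions of $U$, and with these Equation (6.1) of the thesis gives $H^*=h$ rather than $H^*=0$.
2. **The bias.** We show that (1.1) holds exactly when an explicit sequence $\rho_n$ is $o(n^{-1/2})$. Smoothness of certain conditional moments guarantees this. The assumptions of the thesis do not.
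3. **Unlisted conditions.** The thesis uses first-order conditions, which presuppose an interior parameter. It also uses a bias bound of Huang (2003), which presupposes a design density bounded above and below. We state both conditions.

## 1.2 Related Literature

The centred gradient $S$ is familiar from the kernel estimators of Ichimura and Lee (1991) and Ichimura (1993). The closest proofs we know concern $d=1$. Wang and Yang (2007) control a profiled regression spline and two of its derivatives uniformly in $\theta$. Kuchibhotla and Patra (2020) treat smoothing splines, for more general designs than ours, through least favourable paths and empirical processes. Andresen (2014) applies the local quadratic theory of Andresen and Spokoiny (2014) to a wavelet sieve, and is nearest to us in spirit. Ding and Nan (2011) give a general sieve theorem, but leave a rate and stochastic equicontinuity to be verified.

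Our ingredients are known. Completing a square and comparing with a competitor is a classical parametric argument (Pollard (1984), Chapter VII). Series estimators are linearized with the population Gram matrix in Belloni et al. (2015) and Newey and Robins (2018). The latter paper also discusses the kinds of bias that make up $\rho_n$, and the product form of the approximation bias goes back to Newey (1994). Our simplification comes from centring the quadratic expansion at this linearized, random spline. The slowly converging part of the estimation error then drops out of the comparison.

## 1.3 Overview

Chapter 2 contains the assumptions and the properties of splines that we need. Chapter 3 derives two routine bounds from the inequalities of Bernstein and Hoeffding. The theorem is proved in Chapter 4, and Chapter 5 gives the counterexamples.

# Chapter 2. The Model and the Splines

This chapter defines the estimator and bounds the projection onto the spline space.

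## 2.1 Notation and Model Assumptions

The observations $(X_i,Y_i)$ are i.i.d. We write $\mathbb P_n$ for the sample mean, and $P$ for the mean over a new observation with the sample held fixed. The norms of $L_r(P)$ and $\ell_r$ are $\|\cdot\|_r$ and $|\cdot|_r$, and $|\cdot|=|\cdot|_2$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$.

Let $\mathcal C$ be a closed ball, and let $\mathcal R$ be a compact box containing all values of $U_\theta$ for $\theta\in\mathcal C$. A *spline* is a tensor product cubic spline on $\mathcal R$ with simple knots. Its *coefficients* are those in the B-spline basis. Given a sieve $\mathcal G_n$ of splines, $(\widehat\theta,\widehat g)$ is any measurable minimizer of

$$L_n(\theta,g)=\mathbb P_n(Y-g(U_\theta))^2\quad\text{over }\mathcal C\times\mathcal G_n.$$

The following assumptions hold throughout Chapters 2 to 4.

**Assumption 1** *$X$ is bounded, $EY^4<\infty$ and $g_0\in C^4(\mathcal R)$.*

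**Assumption 2** *The central mean subspace is spanned by $\beta_0$. That is, if $E(Y|X)$ is a function of $\beta^TX$, then the column space of $\beta$ contains that of $\beta_0$. Moreover, $\theta_0$ is interior to $\mathcal C$ and $V$ is nonsingular.*

**Assumption 3** *We have $d<8$, and adjacent knots are at distance $\asymp1/q$, where $q\asymp n^{1/(8+d)}$.*

**Assumption 4** *$U$ takes values in a box $B\subset\mathcal R$, on which it has a density $f$ bounded away from zero and infinity. The knots cut $B$ into boxes, called cells, with sides $\asymp1/q$.*

**Assumption 5** *The coefficients of the members of $\mathcal G_n$, and their derivatives of order at most two, are uniformly bounded. There are $c>0$ and splines $g_n$ with $\sup_B|g_n-g_0|\lesssim q^{-4}$ such that $\mathcal G_n$ contains every spline whose coefficients are each within $cq^{-2}$ of those of $g_n$.*

The value of $q$ is the one chosen in Section 6.5.3 of the thesis. To bound two derivatives, the thesis bounds the coefficients and their first and second differences by $A_1$, $A_2/q$ and $A_3/q^2$. The second half of Assumption 5 asks that $g_n$ satisfy these constraints with slightly smaller constants.

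We identify a function on $B$ with its value at $U$, so that its norm $\|\cdot\|_\infty$ is a supremum over $B$. With $K=q^d$ we have

$$K/n\asymp q^{-8},\qquad n^{-1/2}\asymp q^{-4-d/2}\ge q^{-15/2}.\tag{2.1}$$

## 2.2 Projection onto B-splines

Let $\psi$ be the vector of the $\asymp K$ B-splines that do not vanish identically on $B$. They are nonnegative, they sum to one, and each extends over four knot intervals per axis. We use three textbook facts (de Boor (2001); Schumaker (2007), Chapter 12), with $r\in\{1,2,\infty\}$.

- **Stability.** $\|\psi^Ta\|_r\asymp K^{-1/r}|a|_r$.
- **Inverse inequality.** If $\chi$ is a polynomial of bounded degree on each cell, its cellwise gradient satisfies $\|\nabla\chi\|_r\lesssim q\|\chi\|_r$.
- **Approximation.** If $g\in C^s(B)$ with $s\in\{1,2,3,4\}$, some spline $\phi$ satisfies $\|g-\phi\|_\infty+q^{-1}\|\nabla g-\nabla\phi\|_\infty\lesssim q^{-s}$.

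Put $G=P\psi\psi^T$, $\psi^*=G^{-1}\psi$ and $\kappa_u=\psi^*(u)^T\psi$, so that $\kappa_u(u')=\kappa_{u'}(u)$. The orthogonal projection of $L_2(P)$ onto the splines in $U$ is $(\Pi\xi)(u)=P(\kappa_u\xi)$. We write $b=\Pi g_0-g_0$ for the approximation error.

The next lemma is known in substance (Huang (2003)). Its proof is the band matrix argument of Demko (1977).

**Lemma 2.1** *Uniformly in $u\in B$, $k$ and $r\in\{1,2,\infty\}$,*

$$|\psi^*(u)|_1\lesssim K,\qquad\|\psi_k^*\|_1\lesssim1,\qquad\|\kappa_u\|_r+q^{-1}\|\nabla\kappa_u\|_r\lesssim K^{1-1/r}.$$

*Furthermore,*

$$\|\Pi\xi\|_\infty\lesssim\|\xi\|_\infty,\qquad\|b\|_\infty+q^{-1}\|\nabla b\|_\infty\lesssim q^{-4},\qquad\|h-\Pi h\|_4\to0.$$

*Proof.* By stability the eigenvalues of $KG$ are $\asymp1$. For a small constant $c_0$, the matrix $M=I-c_0KG$ therefore has spectral norm at most some fixed $\gamma<1$. A row of $M^j$ has at most $(6j+1)^d$ nonzero entries, each at most $\gamma^j$ in absolute value. Hence the symmetric matrix $G^{-1}=c_0K\sum_{j\ge0}M^j$ has absolute row sums $O(K)$. The first display follows from $|\psi(u)|_1=1$, stability and the inverse inequality.

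The bound on $\|\kappa_u\|_1$ gives the bound on $\Pi\xi$. For $b$, take the approximant $\phi$ of $g_0$ and write $b=(\phi-g_0)+\Pi(g_0-\phi)$. Finally, $h-\Pi h$ is uniformly bounded, and it tends to zero in $L_2$ because smooth functions are dense. □

# Chapter 3. Two Bounds for Empirical Means

We need uniform control of $\mathbb P_n-P$ in two situations. At the true index the functions form a linear space, and we expand them in a basis. When the index varies we need no rate, and one finite net suffices.

**Lemma 3.1** *Let $\xi$ be a nonrandom function of $(X,Y)$, possibly depending on $n$. Uniformly over all $\chi$ that are, on each cell, polynomials of degree at most six in each variable,*

$$|(\mathbb P_n-P)\xi\chi|\le O_P(q^{-4})\,\|\xi\|_2\|\chi\|_2,\tag{3.1}$$

$$|(\mathbb P_n-P)\xi\chi|\le o_P(q^{-7/2})\,\|\xi\|_\infty\|\chi\|_1.\tag{3.2}$$

*Proof.* Rescale the monomials on the unit cube to each cell, and extend them by zero. This gives a basis of $O(K)$ functions $\chi_k$ bounded by one. If $\chi=\sum a_k\chi_k$, then $|a|_r\asymp K^{1/r}\|\chi\|_r$ by equivalence of norms on each cell. We must bound $a^Tz$, where $z_k=(\mathbb P_n-P)\xi\chi_k$.

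Since $\sum\chi_k^2\lesssim1$, we have $E|z|^2\lesssim\|\xi\|_2^2/n$. Thus $|a^Tz|\le|a||z|$ gives (3.1).

For (3.2), let $\|\xi\|_\infty=1$. Then $\xi\chi_k$ is bounded by one and has variance $O(1/K)$. By Bernstein's inequality, $|z_k|>K^{-1}q^{-4}\log n$ has probability at most $2\exp(-c_1\log^2n)$ for some $c_1>0$. A union bound and $|a^Tz|\le|a|_1|z|_\infty$ finish the proof. □

**Lemma 3.2** *Let $\xi\in\{1,\epsilon\}$. Let $F_{\theta,g}$ be $g(U_\theta)-g_0(U)$, its square, or an entry of $\nabla^2g(U_\theta)\otimes WW^T$. Then*

$$\sup_{\mathcal C\times\mathcal G_n}|(\mathbb P_n-P)\xi F_{\theta,g}|=o_P(1).$$

*Proof.* These functions are uniformly bounded. In the supremum norms they are $O(q^3)$-Lipschitz in $\theta$ and in the $O(K)$ bounded coefficients of $g$. They therefore have a uniform $1/q$-net with $\exp(O(K\log q))$ members. Passing to the net, and replacing $\xi$ by $\xi1(|\xi|\le q)$, changes the supremum by at most a constant times

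$$(\mathbb P_n+P)\{|\xi|/q+|\xi|1(|\xi|>q)\}=o_P(1).$$

By Hoeffding's inequality, each remaining deviation exceeds $1/q$ with probability at most $2\exp(-c_2Kq^4)$ for some $c_2>0$. A union bound applies. □

# Chapter 4. Asymptotic Results for the Central Mean Subspace Estimator

We first prove consistency, without a rate. We then study an explicit spline that uses the true index. The theorem follows by expanding $L_n$ around that spline.

## 4.1 Consistency

**Lemma 4.1** *We have $|\widehat\theta-\theta_0|+\|\nabla\widehat g-\nabla g_0\|_\infty=o_P(1)$.*

*Proof.* Let $J(\theta,g)=P(g(U_\theta)-g_0(U))^2$. Lemma 3.2 gives $L_n=\mathbb P_n\epsilon^2+J+o_P(1)$ uniformly. Hence $J(\widehat\theta,\widehat g)\le J(\theta_0,g_n)+o_P(1)=o_P(1)$.

By the Arzelà–Ascoli theorem, the closure $\mathcal G$ of $\bigcup_n\mathcal G_n$ in $C^1(\mathcal R)$ is compact. The function $J$ is continuous on $\mathcal C\times\mathcal G$. If $J(\theta,g)=0$, Assumption 2 gives $\beta_0=\beta A$ for some matrix $A$, and the top block forces $A=I_d$. Then $\theta=\theta_0$, and $g=g_0$ on $B$. So for each $\delta>0$, $J$ is bounded away from zero on the compact set where $|\theta-\theta_0|+\|\nabla g-\nabla g_0\|_\infty\ge\delta$. □

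## 4.2 The Oracle Spline

With $\kappa_i=\kappa_{U_i}$, define

$$v=\frac1n\sum_{i=1}^n\epsilon_i\kappa_i,\qquad\bar g=\Pi g_0+v,\qquad e=\bar g-g_0=b+v,\qquad\bar\epsilon=Y-\bar g(U)=\epsilon-e.$$

We extend $\bar g$ to $\mathcal R$ by giving the B-splines that vanish on $B$ the coefficients they have in $g_n$. By construction, for bounded $\xi=\xi(X)$,

$$P(v\xi)=\mathbb P_n(\epsilon\,\Pi\xi).\tag{4.1}$$

The next lemma shows that $\bar g$ lies well inside the sieve and nearly solves the normal equations.

**Lemma 4.2** *The coefficients of $\bar g-g_n$ are uniformly $o_P(q^{-2})$, and $\|e\|_\infty+\|\nabla e\|_\infty=o_P(1)$. Uniformly over all splines $\phi$,*

$$\mathbb P_n\bar\epsilon\phi=o_P(n^{-1/2})\|\phi\|_2,\qquad\mathbb P_n\bar\epsilon D\phi=O_P(q^{-4})\|\nabla\phi\|_2.\tag{4.2}$$

*Proof.* By stability the coefficients of $\Pi g_0-g_n$ on $B$ are $O(q^{-4})$. Those of $v$ are the centred means $\alpha_k=\mathbb P_n\epsilon\psi_k^*$. Using Cauchy–Schwarz, $\|\psi_k^*\|_1\lesssim1$ and $|\psi_k^*|\lesssim n$, we get

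$$E\alpha_k^4\le\frac{3(P\epsilon^2\psi_k^{*2})^2}{n^2}+\frac{P\epsilon^4\psi_k^{*4}}{n^3}\lesssim\frac{P\epsilon^4|\psi_k^*|^3}{n^2}.$$

Since $|\psi^*|_1\lesssim K$, summation gives $E\sum_k\alpha_k^4\lesssim K^3/n^2\asymp q^{d-16}=o(q^{-8})$. Hence $\max_k|\alpha_k|=o_P(q^{-2})$. The uniform bounds on $e$ follow from Lemma 2.1 and the inverse inequality.

Next, $E\|v\|_2^2=n^{-1}E(\epsilon_1^2\|\kappa_1\|_2^2)\lesssim K/n$, so $\|v\|_2$ and $\|e\|_2$ are $O_P(q^{-4})$. Let $\xi$ be $1$ or a coordinate of $W$, and let $\chi$ be cellwise of degree at most three in each variable. Apply (3.2) to the pairs $(\xi b,\chi)$ and $(\xi,v\chi)$. By (2.1), uniformly in $\chi$,

$$|(\mathbb P_n-P)\xi e\chi|\le o_P(q^{-7/2})(\|b\|_\infty+\|v\|_2)\|\chi\|_2=o_P(n^{-1/2})\|\chi\|_2.\tag{4.3}$$

By (4.1) and $Pb\phi=0$ we have $\mathbb P_n\bar\epsilon\phi=-(\mathbb P_n-P)e\phi$, which proves the first half of (4.2). For the second half, write

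$$\mathbb P_n\bar\epsilon D\phi=\mathbb P_n\epsilon D\phi-P(eD\phi)-(\mathbb P_n-P)eD\phi,\tag{4.4}$$

and bound the three terms by (3.1), Cauchy–Schwarz and (4.3). □

## 4.3 The Score and its Bias

The score for $\theta$ at the oracle spline is $Z_n=\mathbb P_n\bar\epsilon D\bar g$. Its bias involves the leverage $\ell(u)=\kappa_u(u)/n$ and the mean squared error

$$m(u)=Ee(u)^2=b(u)^2+n^{-1}P(\epsilon^2\kappa_u^2).$$

We define the nonrandom vectors

$$\tau_n=\tfrac12P(\epsilon^2D\ell-Dm),\qquad\rho_n=\tau_n-P(bh).$$

**Lemma 4.3** *We have $Z_n=\mathbb P_n\epsilon S+\rho_n+o_P(n^{-1/2})$.*

*Proof.* Take $\phi=\bar g$ in (4.4). The last term is $o_P(n^{-1/2})$ by (4.3). Substitute $D\bar g=S+h+De$ in the other two. Since $P(eS)=0$, Equation (4.1) gives

$$Z_n=\mathbb P_n\epsilon S+\mathbb P_n\epsilon(h-\Pi h)-P(bh)+T+o_P(n^{-1/2}),$$

where $T=\mathbb P_n\epsilon De-P(eDe)$. The second term is centred, with variance at most $n^{-1}\|\epsilon\|_4^2\|h-\Pi h\|_4^2=o(1/n)$. By symmetry of $\kappa$,

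$$ET=n^{-1}E\{\epsilon_1^2D\kappa_1(X_1)\}-EP(eDe)=\tau_n.$$

It remains to show that $T$ has variance $o(1/n)$. Expanding $e=b+v$ gives

$$T=-P(bDb)+\frac1n\sum_i\epsilon_i\lambda_i+\frac1{n^2}\sum_{i,j}\epsilon_i\epsilon_j\Gamma_{ij},$$

where

$$\lambda_i=Db(X_i)-P(bD\kappa_i+\kappa_iDb),\qquad\Gamma_{ij}=(D\kappa_j-\Pi D\kappa_j)(X_i).$$

Lemma 2.1 gives $|\lambda_i|\lesssim q^{-3}$, $|\Gamma_{ij}|\lesssim qK$ and $E|\Gamma_{12}|^2\le E\|D\kappa_2\|_2^2\lesssim q^2K$. So the linear sum has variance $O(q^{-6}/n)$, and the diagonal of the double sum has variance $O(q^2K^2/n^3)$. Off the diagonal, the terms are centred, and they are uncorrelated unless they have the same pair of indices. By Cauchy–Schwarz their sum has variance

$$\lesssim n^{-2}E\epsilon^4\,(E|\Gamma_{12}|^4)^{1/2}\lesssim n^{-2}q^2K^{3/2}\asymp q^{d/2-6}/n.$$

All three variances are $o(1/n)$. □

For the next lemma put $F_1(u)=f(u)E(W|U=u)$ and $F_2(u)=f(u)E(\epsilon^2W|U=u)$.

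**Lemma 4.4**

*(a) If $h$ has $s=\lfloor d/2\rfloor+1$ continuous derivatives on $B$, then $P(bh)=o(n^{-1/2})$.*

*(b) If $d\le6$, then $\tau_n=o(n^{-1/2})$. The same holds for $d=7$ if $E(\epsilon^2|U)$ is bounded and $F_1,F_2$ are Lipschitz on $B$.*

*Proof.* (a) Since $b$ is orthogonal to the splines, we may subtract from $h$ its spline approximant. Thus $|P(bh)|\lesssim q^{-4-s}=o(n^{-1/2})$.

(b) We have

$$2\tau_n=\int_B(\nabla\ell\otimes F_2-\nabla m\otimes F_1).\tag{4.5}$$

With $w(u)=P(\epsilon^2|\kappa_u|)$, Lemma 2.1 gives the pointwise bound

$$\ell+m+q^{-1}(|\nabla\ell|+|\nabla m|)\lesssim q^{-8}(1+w).$$

By Cauchy–Schwarz, $w(u)^2\lesssim P(\epsilon^4|\kappa_u|)$, so $\int_Bw^2\lesssim E\epsilon^4$. Hence $q^7\ell$ and $q^7m$ tend to zero in $L_2(B)$, while their gradients stay bounded in $L_2(B)$. Integration by parts against smooth, compactly supported functions shows that these gradients tend weakly to zero. As $F_1,F_2\in L_2(B)$, we get $\tau_n=o(q^{-7})$, which suffices for $d\le6$.

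Under the conditions for $d=7$, $w$ is uniformly bounded. Integrate (4.5) by parts. Both the interior and the boundary integrals are $O(\|\ell\|_\infty+\|m\|_\infty)=O(q^{-8})=o(n^{-1/2})$. □

## 4.4 Asymptotic Normality

We can now complete the square.

**Theorem 4.1** *Under Assumptions 1–5,*

$$\widehat\theta-\theta_0=V^{-1}(\mathbb P_n\epsilon S+\rho_n)+o_P(n^{-1/2}+|\rho_n|).\tag{4.6}$$

*Consequently $\widehat\theta$ is $\sqrt n$-consistent if and only if $\sqrt n\rho_n$ is bounded, and (1.1) holds if and only if $\sqrt n\rho_n\to0$. In particular, (1.1) holds for every $d<8$ under the conditions of Lemma 4.4.*

*Proof.* Consider any random $(\theta,g)$ that lies in $\mathcal C\times\mathcal G_n$ with probability tending to one and satisfies

$$|\theta-\theta_0|+\|\nabla g-\nabla g_0\|_\infty=o_P(1).\tag{4.7}$$

Put $t=\theta-\theta_0$, $\phi=g-\bar g$ and $N=n^{-1}+|t|^2+\|\phi\|_2^2$. Taylor's formula gives

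$$\Delta:=g(U_\theta)-\bar g(U)=\phi+t^TDg+R,$$

$$R=\int_0^1(1-s)\,t^T\{\nabla^2g(U_{\theta_0+st})\otimes WW^T\}t\,ds,\qquad|R|\lesssim|t|^2.$$

We evaluate the two terms of $L_n(\theta,g)-\mathbb P_n\bar\epsilon^2=\mathbb P_n\Delta^2-2\mathbb P_n\bar\epsilon\Delta$.

*The quadratic term.* By (4.7), $\Delta=\phi+t^TDg_0+o_P(|t|)$ uniformly in $X$. Apply (3.2) entrywise with $(\xi,\chi)$ equal to $(1,\phi^2)$, $(Dg_0,\phi)$ and $(Dg_0Dg_0^T,1)$. Since $E(S|U)=0$,

$$\mathbb P_n\Delta^2=P(\phi+t^TDg_0)^2+o_P(N)=t^TVt+\|\phi+t^Th\|_2^2+o_P(N).$$

*The linear term.* Lemma 3.2 gives $\mathbb P_n\epsilon R=o_P(|t|^2)$, and $\|e\|_\infty=o_P(1)$ gives the same for $\mathbb P_neR$. By (4.2) and the inverse inequality,

$$\mathbb P_n\bar\epsilon\Delta=t^TZ_n+\mathbb P_n\bar\epsilon\phi+t^T\mathbb P_n\bar\epsilon D\phi+\mathbb P_n\bar\epsilon R=t^TZ_n+o_P(N).$$

*Completing the square.* Let $t_*=V^{-1}Z_n$ and

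$$Q(\theta,g)=(t-t_*)^TV(t-t_*)+\|\phi+t^Th\|_2^2.$$

As $V$ is positive definite and $h$ is bounded, $N\lesssim Q+n^{-1}+|t_*|^2$. Therefore

$$L_n(\theta,g)-\mathbb P_n\bar\epsilon^2+t_*^TVt_*=(1+o_P(1))\,Q(\theta,g)+o_P(n^{-1}+|t_*|^2).\tag{4.8}$$

*The comparison.* By Lemma 4.1, Equation (4.8) applies to $(\widehat\theta,\widehat g)$. We compare this pair with

$$\widetilde\theta=\theta_0+t_*,\qquad\widetilde g=\bar g-t_*^T\Pi h.$$

Here $t_*=O_P(q^{-4})$ by (4.2), and $\Pi h$ has bounded coefficients by Lemma 2.1 and stability. Lemma 4.2 and Assumptions 2 and 5 then show that $(\widetilde\theta,\widetilde g)$ is feasible with probability tending to one, and that it satisfies (4.7). Moreover,

$$Q(\widetilde\theta,\widetilde g)=\|t_*^T(h-\Pi h)\|_2^2=o(1)|t_*|^2.$$

Since $L_n(\widehat\theta,\widehat g)\le L_n(\widetilde\theta,\widetilde g)$, Equation (4.8) yields $Q(\widehat\theta,\widehat g)=o_P(n^{-1}+|t_*|^2)$. Thus

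$$\widehat\theta-\theta_0=t_*+o_P(n^{-1/2}+|t_*|),$$

and Lemma 4.3 gives (4.6).

By the central limit theorem, along a subsequence with $\sqrt n\rho_n\to\rho$ the limit of $\sqrt n(\widehat\theta-\theta_0)$ is $N(V^{-1}\rho,V^{-1}\Omega V^{-1})$. Along a subsequence with $\sqrt n|\rho_n|\to\infty$ its norm diverges in probability. This proves the remaining claims. □

# Chapter 5. Counterexamples to the Printed Statement

The four models below satisfy the assumptions listed in Section 6.5.1 of Razawy (2022). In each, $X=(U^T,W)^T$ with $W$ scalar, and $C_0=0$. The knots are the multiples of $1/q$ for an integer $q$, and the constants of the sieve are large.

Let $U$, $\eta$ and $\zeta$ be independent, with $\eta$ uniform on $[-1,1]$ and $\zeta$ standard normal. Except in M4, $U$ is uniform on $B=[-1,1]^d$. The function $\mu$ is continuous on $B$, with $|\mu|\le1$. In every model $X$ has a positive density on an open set, where the gradients of the regression function span $\mathbb R^d\times\{0\}$. This space is therefore the central mean subspace.

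**M1. The covariance must be corrected.** Take $d=1$, $W=U^2-\frac13+\eta$ and $Y=U+\zeta$. The predictors are centred and uncorrelated. Here $h(u)=u^2-\frac13$ and $S=\eta$, so Theorem 4.1 gives the limiting variance $3$. The formula of the thesis gives $I^*=1/EW^2=45/19$.

**M2. A condition on $h$ is needed.** Take $d=1$, $W=\mu(U)+\eta$ and $Y=U^4+5U+\zeta$. Then $h=g_0'\mu$, with $g_0'\ge1$ on $B$. The function $b$ does not depend on $\mu$, and its fourth derivative is $-24$ on each cell. The inverse inequality gives $\|b\|_1\gtrsim q^{-4}$.

The functionals $\mu\mapsto\sqrt nP(bg_0'\mu)$ on $C(B)$ thus have norms $\gtrsim q^{1/2}$. By the uniform boundedness principle, they are unbounded at some $\mu$. Since $\sqrt n\tau_n\to0$, the estimator is not $\sqrt n$-consistent for that $\mu$.

**M3. A further condition is needed when $d=7$.** Take $W=\eta$ and $Y=|U|^2+(2+\mu(U)W)^{1/2}\zeta$. Then $h=0$, $F_1=0$ and $\rho_n=\frac16P(\mu\nabla\ell)$. On each cell $|\partial_1^3\psi|\gtrsim q^3$, so

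$$\partial_1^6\ell=\frac{20}n(\partial_1^3\psi)^TG^{-1}(\partial_1^3\psi)\gtrsim q^{-2}.$$

Five applications of the inverse inequality give $\|\partial_1\ell\|_1\gtrsim q^{-7}$, while $\sqrt n\asymp q^{15/2}$. As in M2, $\sqrt n$-consistency fails for some $\mu$.

**M4. Some design condition is needed.** Take $d=1$, $W=\eta$ and $Y=U+\zeta$. Let $U$ equal $2$ with probability $\frac12$, and be uniform on $[-1,1]$ otherwise. Both variance formulas give $6/(1+g_0'(2)^2)$. We can change $g_0'(2)$ without changing the law of the data, so neither formula can hold for every admissible $g_0$.

# Conclusion and Discussion

We obtained the limit distribution of the spline estimator for all $d<8$ by comparing the least squares criterion at two points. The rate and the limit come from the same expansion, and the correction $h$ appears when the square is completed.

What we proved is a corrected form of Theorem 6.8 of Razawy (2022), since Chapter 5 refutes the printed form. Under Assumptions 1–5, our condition on the bias cannot be weakened. Assumption 4 is restrictive, because it asks for a rectangular support that the knots do not cut into thin pieces. Model M4 shows that it cannot simply be deleted, but we do not claim that it is the weakest possible. We have not considered the estimation of $d$.
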